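# Mag-Grad: Cost-Efficient SGD from Gradients of Arbitrarily Low Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donmez, Raginsky and Singer studied how to trade the cost of stochastic gradients against their fidelity when the cost of fidelity is unknown. In their model for strongly convex objectives, the noise in each coordinate is proportional to the corresponding partial derivative. We show that in this model fidelity need not be bought. Our algorithm, *Mag-Grad*, discards the signs of the noisy gradients and converges linearly at a rate independent of both the noise level and the dimension. An accelerated version minimizes a quadratic of condition number $\kappa$ with $\tilde O(\sqrt\kappa\ln(1/\varepsilon))$ gradients of any fidelity, which matches exact gradients up to logarithmic factors. After a warm-up, it attains this rate on every smooth, strongly convex objective with a Lipschitz Hessian. We also prove that the dependence on the noise level returns if the noise is isotropic or the objective is merely convex.

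## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $F:\mathbb R^d\to\mathbb R$ by moving against noisy estimates of $\nabla F$. Accurate estimates usually cost more than rough ones, so the user must decide how much accuracy to buy. Donmez, Raginsky and Singer [1] formalized this decision through an unknown *cost-fidelity function*. Their algorithm, EE-Grad, uses a bandit strategy to find the mini-batch oracle of least variance. Variance also guides the choice of estimator in [2, 3]. Schedules for oracles with known prices are studied in [4, 5, 6].

The convergence analysis of [1] concerns strongly convex objectives, with noise of variance $\sigma^2\nabla_iF(\mathbf w)^2$ in coordinate $i$. The best guarantee we know for this setting is $O((1+\sigma^2)\sqrt\kappa\ln(1/\varepsilon))$ queries, where $\kappa$ is the condition number [7, 8]. Under a variance bound alone, the factor $1+\sigma^2$ is unavoidable, because an oracle may return zero except with probability $1/(1+\sigma^2)$; see [9, Lemma 16]. That oracle, however, violates the sub-Gaussian assumption of [1].

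In this paper, we show that under the assumptions of [1] the factor $1+\sigma^2$ can be removed. A very noisy gradient says almost nothing about the signs of the partial derivatives, but it still reveals their magnitudes. We prove that magnitudes suffice. Every smooth, strongly convex objective can be minimized with $O(\kappa^2\ln(2\kappa)\ln(1/\varepsilon))$ queries, whatever $\sigma$ and $d$ are. For quadratics, $\tilde O(\sqrt\kappa\ln(1/\varepsilon))$ queries suffice. Up to logarithmic factors, the optimal cost for quadratics therefore depends on the cost-fidelity function only through the price of the cheapest gradient.

The closest earlier observation we know is that of Ding, Peres, Ranade and Zhai [10], who showed that nonlinear controllers beat linear ones for a scalar system observed through multiplicative noise. The difficulty here is that all $d$ signs must be handled at once, although moving one coordinate changes the magnitudes in the others. We build on simultaneous perturbation [11], randomized diagonal estimation [12], polarization in phase retrieval [13], and adaptive column sampling [14, 15].

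## 2 Cost-Fidelity Tradeoff and Magnitude Oracles

Let $F$ be $m$-strongly convex with $L$-Lipschitz gradient and minimizer $\mathbf w_*$, and put $\kappa=L/m$. We are given $m$, $L$, a starting point $\mathbf w_1$, and a bound $R\ge\|\mathbf w_1-\mathbf w_*\|$. The entrywise product is written $\circ$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A query of fidelity $\theta$ has price $\operatorname{cost}(\theta)$. This function is unknown and increasing, with limit $c_{\min}\ge0$ at zero. Write $\sigma^2=1/\theta$ and $\mathbf g=\nabla F(\mathbf w)$. A query at $\mathbf w$ returns $\mathbf G=\mathbf g+\mathbf U$, where

$$\mathbb E U_i=0,\qquad \mathbb E U_i^2=\sigma^2g_i^2,\qquad \mathbb E e^{\lambda U_i}\le e^{\lambda^2\sigma^2g_i^2/2}\quad(\lambda\in\mathbb R).\tag{1}$$

This is the model of [1, Section 5]. The law of $\mathbf U$ may depend on $\mathbf w$ and $\theta$. Each query uses fresh noise, and the coordinates of $\mathbf U$ are independent, as in the concentration argument of [1]. We take the cost-fidelity function to be fixed over time and make all queries at one price.

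Put $\gamma=1+\sigma^2$. If $g_i=0$, then $G_i=0$. Otherwise,

$$\mathbb E G_i^2=\gamma g_i^2,\qquad \mathbb E\exp\!\big(G_i^2/(8\gamma g_i^2)\big)\le2.\tag{2}$$

The inequality follows from $G_i^2\le2g_i^2+2U_i^2$ and the standard bound $\mathbb E\exp(U_i^2/(4\sigma^2g_i^2))\le\sqrt2$.

Our algorithms use only (2) and independence. They therefore also work when every sign is flipped at random, or when the oracle returns just $(|g_1|,\dots,|g_d|)$.

The *magnitude oracle* with batch size $n$ makes $n$ queries at $\mathbf w$ and returns

$$Y_i(\mathbf w)=\frac1{n\gamma}\sum_{t=1}^nG_{t,i}^2,\qquad i\in[d].$$

By (2) and Bernstein's inequality for sub-exponential variables [16, Section 2.8], for $0<t\le1$,

$$\mathbb EY_i=g_i^2,\qquad \operatorname{Var}Y_i\le Cg_i^4/n,\qquad \Pr\big(|Y_i-g_i^2|>tg_i^2\big)\le2e^{-cnt^2}.\tag{3}$$

These bounds do not involve $\sigma$. We assume for now that $\gamma$ is known, and remove this assumption in Section 6.

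## 3 The Mag-Grad Algorithm

Mag-Grad perturbs all coordinates at random, each in proportion to its magnitude. A coordinate then moves along its perturbation if its magnitude fell, and against it if its magnitude rose.

**Algorithm 1 (Mag-Grad).** *Input:* $\mathbf w_1$, $\eta$, $n$. For $k=1,2,\dots$:

1. Set $a_i=\sqrt{Y_i(\mathbf w_k)}$ for all $i$.
2. Draw $\boldsymbol\zeta$ uniformly from $\{\pm1\}^d$ and set $\mathbf z=\eta\,\mathbf a\circ\boldsymbol\zeta$.
3. Set $\rho_i=\min\{Y_i(\mathbf w_k+\mathbf z)/a_i^2,\,2\}-1$, with $\rho_i=0$ if $a_i=0$.
4. Set $\mathbf w_{k+1}=\mathbf w_k-\mathbf z\circ\boldsymbol\rho$.

To see the idea, consider a quadratic with Hessian $\mathbf H$. To first order, $\rho_i\approx2(\mathbf{Hz})_i/g_i$, so $\mathbb E[z_i\rho_i]\approx2\eta^2H_{ii}g_i$. Strong convexity gives $H_{ii}\ge m$, so the mean step has the correct sign.

## 4 Mag-Grad Performance Guarantees

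Let $J_k=\mathbb E F(\mathbf w_k)-F(\mathbf w_*)$ be the expected gap.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that Mag-Grad with $\eta=c_0/L$ and $n=\lceil C_0\ln(2\kappa)\rceil$ satisfies*

$$J_{k+1}\le\Big(1-\frac{c_0^2}{2\kappa^2}\Big)J_k$$

*for every dimension and every fidelity. Each iteration makes $2n$ queries.*

*Proof.* We compare both the gain from the step and the damage from its randomness with one quantity, the curvature met by the perturbation. The gain turns out to be the larger multiple of this quantity.

Fix $\mathbf w=\mathbf w_k$ and assume $\eta L\le1$. Write $\mathbf g=\nabla F(\mathbf w)$ and

$$\boldsymbol\Delta=\nabla F(\mathbf w+\mathbf z)-\mathbf g,\qquad D(\mathbf y)=F(\mathbf w+\mathbf y)-F(\mathbf w)-\langle\mathbf g,\mathbf y\rangle.$$

The function $D$ is convex, and $D(\mathbf y)\le L\|\mathbf y\|^2/2$. Until the last step, all expectations are conditional on $\mathbf a$.

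*The curvature term.* Let $\mathcal E_i=\mathbb E[z_i\Delta_i]$ and $\mathcal E=\sum_i\mathcal E_i$. As a function of its own coordinate, $\nabla_iF$ has difference quotients in $[m,L]$. Averaging over $\zeta_i$ with the other signs fixed gives

$$m\eta^2a_i^2\le\mathcal E_i\le L\eta^2a_i^2.\tag{4}$$

Convexity gives $D(\mathbf z)\le\langle\boldsymbol\Delta,\mathbf z\rangle$, and co-coercivity of the gradient gives $\|\boldsymbol\Delta\|^2\le L\langle\boldsymbol\Delta,\mathbf z\rangle$. Hence

$$\mathbb ED(\mathbf z)\le\mathcal E,\qquad \mathbb E\|\boldsymbol\Delta\|^2\le L\mathcal E.\tag{5}$$

*Decomposition of the step.* Let $\tau^2\le1$ be the tail bound in (3) at $t=1/12$. Call $i$ *good* if $g_i\ne0$ and $|a_i^2-g_i^2|\le g_i^2/6$, and *bad* otherwise.

For good $i$, Lemma 1 writes $\rho_i=b_i+e_i+q_i$ with the following properties. The term $b_i$ depends only on $\mathbf a$. Given $\boldsymbol\zeta$, the $e_i$ are independent with mean zero. Both $|b_i|$ and $|e_i|$ are at most $1/3$, and

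$$\mathbb E\Big[\big|q_i-2g_i\Delta_i/a_i^2\big|+q_i^2\ \Big|\ \boldsymbol\zeta\Big]\le C\big(\Delta_i^2/g_i^2+\tau\big).\tag{6}$$

For bad $i$, put $b_i=e_i=0$ and $q_i=\rho_i\in[-1,1]$. Define

$$B=\sum_{i\text{ bad}}(a_i^2+g_i^2),\qquad X=L\mathcal E+\tau\|\mathbf g\|^2+B.$$

*The gain.* The vectors $\mathbf z\circ\mathbf b$ and $\mathbf z\circ\mathbf e$ have mean zero. For good $i$, we have $2g_i^2/a_i^2\ge5/3$ and $|g_iz_i|\le2\eta g_i^2$. Since every $\mathcal E_i$ is nonnegative, (5) and (6) give

$$\mathbb E\langle\mathbf g,\mathbf z\circ\boldsymbol\rho\rangle\ge\frac53\sum_{i\text{ good}}\mathcal E_i-C\eta X\ge\frac53\mathcal E-C\eta X.\tag{7}$$

The second inequality uses $\sum_{i\text{ bad}}\mathcal E_i\le\eta B$, which follows from (4).

*The damage.* By convexity,

$$3D(-\mathbf z\circ\boldsymbol\rho)\le D(-3\mathbf z\circ\mathbf b)+D(-3\mathbf z\circ\mathbf e)+D(-3\mathbf z\circ\mathbf q).$$

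Among mean-zero laws on $[-t,t]$, the uniform law on $\{\pm t\}$ maximizes the expectation of every convex function. Applying this one coordinate at a time shows that $\mathbb ED(\mathbf y)\le\mathbb ED(\mathbf z)$ whenever $\mathbf y$ has independent mean-zero coordinates with $|y_i|\le\eta a_i$.

This comparison applies to $-3\mathbf z\circ\mathbf b$. Conditionally on $\boldsymbol\zeta$, it also applies to $-3\mathbf z\circ\mathbf e$. For the third term, (5) and (6) give $\mathbb E\|\mathbf z\circ\mathbf q\|^2\le C\eta^2X$. Therefore

$$\mathbb ED(-\mathbf z\circ\boldsymbol\rho)\le\frac23\mathcal E+C\eta X.\tag{8}$$

*Conclusion.* For $c_0$ small enough, (7) and (8) yield

$$\mathbb EF(\mathbf w_{k+1})-F(\mathbf w)\le-\mathcal E/2+C\eta\big(\tau\|\mathbf g\|^2+B\big).$$

Now average over $\mathbf a$. By (3) and (4), $\mathbb E\mathcal E\ge m\eta^2\|\mathbf g\|^2$. By (3) and Cauchy–Schwarz, $\mathbb EB\le C\tau\|\mathbf g\|^2$.

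Choose $C_0$ so that $\tau$ is at most a sufficiently small multiple of $m\eta=c_0/\kappa$. The expected decrease is then at least $m\eta^2\|\mathbf g\|^2/4$. The inequality $\|\mathbf g\|^2\ge2m(F(\mathbf w)-F(\mathbf w_*))$ finishes the proof. ∎

## 5 Accelerated Performance Under Objectives With Lipschitz Hessians

Suppose now that $\nabla^2F$ is $L_2$-Lipschitz in operator norm, with $L_2$ known. Quadratics are the case $L_2=0$. For $\varepsilon,\delta\in(0,1)$, put

$$Q=C_1\,d\kappa\ln(e/\varepsilon)/\delta,\qquad \ell=\ln Q,$$

where $C_1$ is a large absolute constant, chosen after all the others.

The algorithm has two ingredients. Comparison with a fixed reference direction gives the gradient at any point, up to one unknown sign vector $\mathbf s$ that is the same at all points. We then learn $\mathbf s$ in phases. Minimizing over the coordinates whose signs are known weakens the interaction among the remaining ones, so that more signs can be read.

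**Warm-up.** Let $R'=\min\{R,\,m/(L_2Q^{13})\}$, with $R'=R$ if $L_2=0$. If $R'<R$, run Mag-Grad long enough that its iterate is within $R'$ of $\mathbf w_*$ with probability $1-\delta/2$. Move the origin to the current point, and rescale the variable and the objective so that $R'=m=1$. With $\mathbf H=\nabla^2F(\mathbf w_*)$, we then have

$$\|\mathbf w_*\|\le1,\qquad \mathbf I\preceq\mathbf H\preceq\kappa\mathbf I,\qquad \|\nabla^2F(\mathbf w)-\mathbf H\|\le Q^{-5}\ \text{ whenever }\|\mathbf w-\mathbf w_*\|\le Q^8.\tag{9}$$

From here on, the batch size is $n=\lceil C\ell\rceil$.

**Reference direction.** Draw $\mathbf x\sim N(0,\mathbf I)$ once, and set $\hat r_i=Q^{-3}\sqrt{Y_i(Q^3\mathbf x)}$. For the analysis, let

$$\mathbf r=\mathbf{Hx},\qquad s_i=\operatorname{sign}r_i,\qquad \beta_i=|r_i|/\hat r_i.$$

**Subroutine $\mathrm{Read}(\mathbf w,J)$**, for $J\subseteq[d]$. Set $a_i=\sqrt{Y_i(\mathbf w)}$, and return zero if $\mathbf a_J=0$. Otherwise, for $i\in J$, let $\bar a_i=\max\{a_i,\|\mathbf a_J\|/Q\}$. Let $u_i$ be the least integer power of two with $u_i\hat r_i\ge\bar a_i$. Return

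$$Z_i=\frac{Y_i(\mathbf w+u_i\mathbf x)-Y_i(\mathbf w-u_i\mathbf x)}{4u_i\hat r_i},\qquad i\in J.$$

Coordinates with equal $u_i$ share their queries. Lemma 3 shows that $Z_i$ estimates $s_i\beta_i\nabla_iF(\mathbf w)$.

**Subroutine $\mathrm{Solve}(\mathbf w,J,\xi)$**, which requires $\mathbf s_J$. Starting at $\mathbf w$, run the accelerated iteration of Lemma 2 on the coordinates in $J$ for $\lceil C\sqrt\kappa\ln(Q/\xi)\rceil$ steps. Use $\mu=1/2$, $\Lambda=2\kappa$, and the gradient estimates $\mathbf s_J\circ\mathrm{Read}(\cdot,J)$. If $J$ is empty, return $\mathbf w$.

**Algorithm 2 (Accelerated Mag-Grad).**

1. Perform the warm-up, draw the reference direction, and set $J=\emptyset$.
2. Run $\lfloor\log_4\kappa\rfloor+1$ *phases*. A phase sets $I=[d]\setminus J$ and makes $\lceil C\ell^2\rceil$ *sweeps*. In a sweep, for each power of two $p\in[1/(160\kappa),1]$:
   - Draw $S\subseteq I$ by including each index independently with probability $p$.
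   - Hold $\lceil C\ell\rceil$ ballots. In each, draw $\boldsymbol\zeta$ with random signs on $S$ and zeros elsewhere. Compute $\mathbf y=\mathrm{Solve}(Q\boldsymbol\zeta,J,1/Q)$ and $\mathbf Z=\mathrm{Read}(\mathbf y,I)$. The vote of $i\in S$ is $\operatorname{sign}(\zeta_iZ_i)$.
   - If at least three quarters of the votes of $i$ equal the same element of $\{\pm1\}$, record that value as $s_i$.

   At the end of the phase, add the recorded indices to $J$.
3. Return $\mathrm{Solve}(\mathbf 0,[d],\varepsilon)$.

The algorithm aborts if a step is undefined or if it would exceed the query bound below.

**Theorem 2.** *For every fidelity, with probability at least $1-\delta$, Algorithm 2 returns a point within $\varepsilon R$ of $\mathbf w_*$. After the warm-up it makes at most*

$$C\sqrt\kappa\,\ell^2\big(\ln(1/\varepsilon)+\ell^6\big)$$

*queries. The warm-up makes none if $F$ is quadratic, and at most $C\kappa^2\ell\big(\ell+\ln(1+L_2R/m)\big)$ in general.*

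*Proof.* We first check the warm-up and the reference direction. We then show that the recorded signs are correct, and that each phase divides the norm of a Schur complement by four.

*Initialization.* Theorem 1 gives $\mathbb E\|\mathbf w_{k+1}-\mathbf w_*\|^2\le\kappa R^2e^{-ck/\kappa^2}$. Markov's inequality gives the stated length of the warm-up, so assume (9).

Each $r_i$ is Gaussian with standard deviation at least $H_{ii}\ge1$. With probability $1-Cd/Q$, we therefore have

$$\|\mathbf x\|\le Q,\qquad Q^{-1}\le|r_i|\le Q^2,\qquad 1/2\le\beta_i\le2\qquad\text{for all }i.\tag{10}$$

For the last claim, (9) gives $\|Q^{-3}\nabla F(Q^3\mathbf x)-\mathbf r\|\le2Q^{-2}$, and we apply (3). Assume (10) from now on.

There are $O(\ell^5)$ ballots in all. Hence Read is called at most $C\sqrt\kappa(\ell^6+\ln(1/\varepsilon))\le Q$ times, and by Lemma 3 each call makes $O(\ell^2)$ queries. This proves the query bound. It also shows that the failure events in Lemmas 3 and 4 have total probability $O(1/Q)$. We exclude these events.

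*One ballot.* Consider a phase in which $\mathbf s_J$ is correct, and let

$$\mathbf A=\mathbf H_{II}-\mathbf H_{IJ}\mathbf H_{JJ}^{-1}\mathbf H_{JI}.$$

The eigenvalues of this Schur complement lie in $[1,\kappa]$.

Let $\bar{\mathbf w}$ minimize $F$ subject to $\mathbf w_I=Q\boldsymbol\zeta_I$. By Lemma 4, $\|\bar{\mathbf w}-\mathbf w_*\|\le Q^2$ and $\|\mathbf y-\bar{\mathbf w}\|\le1/Q$. By (9),

$$\nabla F(\bar{\mathbf w})=\mathbf H(\bar{\mathbf w}-\mathbf w_*)+\mathbf e,\qquad \|\mathbf e\|\le Q^{-3}.$$

The $J$-block of this gradient vanishes. Eliminating that block gives

$$\nabla_IF(\bar{\mathbf w})=\mathbf A(Q\boldsymbol\zeta-\mathbf w_*)_I+\mathbf e_I-\mathbf H_{IJ}\mathbf H_{JJ}^{-1}\mathbf e_J.$$

Consequently,

$$\|\nabla_IF(\mathbf y)-Q\mathbf A\boldsymbol\zeta_I\|\le3\kappa\le Q/10,\qquad \|\nabla_IF(\mathbf y)\|\le Q^2/10.\tag{11}$$

For $i\in S$, write

$$\zeta_i(\mathbf A\boldsymbol\zeta_I)_i=A_{ii}+T_i,\qquad T_i=\sum_{j\in S\setminus\{i\}}A_{ij}\zeta_i\zeta_j.$$

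If $T_i\ge-A_{ii}/2$, then (11) gives $\zeta_i\nabla_iF(\mathbf y)\ge2Q/5\ge\|\nabla_IF(\mathbf y)\|/Q$. By Lemma 3(b), the vote of $i$ is then $s_i$.

*Recorded signs.* Since $T_i$ is symmetric, the event $T_i\ge-A_{ii}/2$ always has probability at least $1/2$. Call $i$ *isolated in $S$* if

$$i\in S\quad\text{and}\quad\sum_{j\in S\setminus\{i\}}A_{ij}^2\le A_{ii}^2/40.\tag{12}$$

For an isolated index, Chebyshev's inequality raises that probability to at least $9/10$.

Given $S$, these events are independent across ballots. By Hoeffding's inequality and a union bound, outside an event of total probability $O(1/Q)$, no wrong sign is ever recorded and every isolated index is recorded.

*Progress.* Taking a Schur complement of $\mathbf A$ gives the Schur complement of $\mathbf H$ for the enlarged set $J$. By Lemma 5, with probability $1-Q^{-2}$, a phase therefore either empties $I$ or reduces $\|\mathbf A\|$ by a factor of at least four.

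Initially $\|\mathbf A\|\le\kappa$, and $\|\mathbf A\|\ge1$ as long as $I$ is nonempty. Thus $J=[d]$ after the last phase, and Lemma 4 shows that the output is within $\varepsilon$ of $\mathbf w_*$. For $C_1$ large, the failure probabilities after the warm-up sum to at most $\delta/2$. ∎

## 6 Total Cost and Lower Bounds

We return to the problem of [1], in which the fidelity obtained for a given price is unknown.

**Corollary 1.** *Fix any price at which gradients are offered. Without knowing their fidelity, one can find a point within $\varepsilon R$ of $\mathbf w_*$, with probability $1-\delta$, by buying*

$$C\kappa^2\ln^2(2\kappa)\ln\frac{2\kappa}{\varepsilon\delta}$$

*gradients. For quadratics, $C\sqrt\kappa\,\ell^3(\ln(1/\varepsilon)+\ell^6)$ gradients suffice.*

*Proof.* By (2), $\|\mathbf G\|^2$ has mean $\gamma\|\mathbf g\|^2$ and variance at most $C\gamma^2\|\mathbf g\|^4$. A median of means therefore estimates $\gamma\|\mathbf g\|^2$ within a factor of two, with probability $1-\delta'$, from $O(\ln(2/\delta'))$ queries.

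At distance $2R$ from $\mathbf w_1$, we have $mR\le\|\mathbf g\|\le3LR$. One estimate there gives $O(\ln(2\kappa))$ candidates $\hat\gamma$, one of which lies in $[\gamma,2\gamma]$. For that candidate, (2) holds with $\hat\gamma$ and the objective $\sqrt{\gamma/\hat\gamma}\,F$, which is $L$-smooth and $(m/2)$-strongly convex.

Run the appropriate algorithm for every candidate, with $m/2$ in place of $m$ and accuracy $\varepsilon/(2\kappa)$. Return the output with the least estimated gradient norm. Its true gradient norm is at most twice that of the correct run, and hence at most $m\varepsilon R$. Strong convexity and a union bound complete the proof. ∎

For quadratics, the dependence on $\kappa$ is optimal up to logarithmic factors. Even with exact gradients, a randomized algorithm needs $\sqrt\kappa/\operatorname{polylog}\kappa$ queries in the worst case, with $d$ and $1/\varepsilon$ polynomial in $\kappa$ [17]. Exact gradients can simulate Gaussian oracles of every fidelity, and each query costs at least $c_{\min}$. In this range the optimal cost is therefore

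$$\tilde\Theta(c_{\min}\sqrt\kappa)\quad\text{for every cost-fidelity function.}$$

For comparison, take the example $F(\mathbf w)=\|\mathbf w\|^2/2$ of [1]. An SGD step whose mini-batch has total fidelity $\Theta$ multiplies the expected gap by

$$(1-\eta)^2+\eta^2/\Theta\ge1/(1+\Theta)\ge e^{-\Theta}.$$

Let $\operatorname{cost}(\theta)=c_{\min}+\theta$ with $c_{\min}>0$. Even the optimal mini-batch oracle then pays at least $\ln(1/\varepsilon)$ to reduce the expected gap by a factor $\varepsilon$. Mag-Grad with $\theta=c_{\min}$ pays $O(c_{\min}\ln(1/\varepsilon))$.

The next theorem shows that neither the coordinatewise form of the noise nor strong convexity can simply be dropped. In part (a), the covariance has the same trace as in (1).

**Theorem 3.** *Let the noise be Gaussian, and fix $\sigma>0$, $\varepsilon\in(0,1)$ and $T$. The following hold for all sufficiently large $d$ and every randomized algorithm making $T$ queries.*

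*(a) Suppose that the covariance is $\sigma^2\|\nabla F(\mathbf w)\|^2\mathbf I/d$ and $T<\sigma^2\ln(1/\varepsilon)$. For some $F(\mathbf w)=\|\mathbf w-\mathbf w_*\|^2/2$ with $\|\mathbf w_*\|\le1$, the output is within $\varepsilon$ of $\mathbf w_*$ with probability less than $1/2$.*

*(b) Suppose that the covariance is as in (1), the queries and the output lie in the unit ball, and $T<\sigma^2/8$. For some $F(\mathbf w)=(\langle\mathbf u,\mathbf w\rangle-1)^2/2$ with $\|\mathbf u\|=1$, the output has value at most $1/8$ with probability less than $1/2$.*

*Proof.* In (a), draw $\mathbf w_*$ uniformly from the unit ball, and call $\mathbf w$ *revealing* if $\|\mathbf w-\mathbf w_*\|\le\varepsilon$. In (b), draw $\mathbf u$ uniformly from $\{\pm d^{-1/2}\}^d$, and call $\mathbf w$ revealing if $|\langle\mathbf u,\mathbf w\rangle|\ge1/2$. Success implies the event $E$ that some query or the output is revealing.

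In both cases the response has law $N(\mathbf g,\sigma^2\|\mathbf g\|^2\mathbf I/d)$. At a non-revealing point, $\|\mathbf g\|/(1+\|\mathbf w\|)\in[\varepsilon/4,2]$.

Define a dummy oracle as follows. It draws $t/(1+\|\mathbf w\|)$ uniformly from a geometric grid of ratio $1+d^{-1/2}$ covering $[\varepsilon/4,2]$, and returns a sample of $N(0,\sigma^2t^2\mathbf I/d)$. Its responses do not depend on $F$. Under it, $E$ has probability $P_0\le(T+1)\varepsilon^d$ in (a), and $P_0\le2(T+1)e^{-d/8}$ in (b).

Modify the true oracle to use the dummy law at revealing points. This does not change $\Pr(E)$. At any other point, some grid value satisfies $1\le t/\|\mathbf g\|\le1+d^{-1/2}$. The Kullback–Leibler divergence from the true response to that component is at most $d/(2\sigma^2)+1$. The divergence to the mixture is larger by at most the logarithm of the grid size, which is $O(\ln d)$.

The chain rule and data processing give

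$$\Pr(E)\ln(1/P_0)-\ln2\le Td/(2\sigma^2)+O(T\ln d).$$

Dividing by $d$ and letting $d\to\infty$ proves both claims. ∎

## 7 Discussion

In the strongly convex model of [1], variance determines the speed of SGD but not the difficulty of the problem. The cheapest gradients give a linear rate that is free of the noise level and the dimension. For quadratics, and locally for objectives with Lipschitz Hessians, they are as useful as exact gradients up to logarithmic factors.

For general objectives, we do not know whether the factor $\kappa^2$ in Theorem 1 can be reduced. As it stands, that theorem improves on [7, 8] once $\sigma^2$ exceeds about $\kappa^{3/2}$. The results also rely on second moments that are proportional to $g_i^2$, as in (1), rather than merely bounded. Finally, the logarithmic factors in Theorem 2 are large, and we have not tested the algorithms numerically.

## A Linearization of the Magnitude Ratio

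**Lemma 1.** *In the proof of Theorem 1, fix $\mathbf a$, $\boldsymbol\zeta$ and a good index $i$. Put $b_i=g_i^2/a_i^2-1$, so that $|b_i|\le1/5$. There is a mean-zero function $e_i$ of $Y_i(\mathbf w+\mathbf z)$, with $|e_i|\le1/3$, such that $q_i=\rho_i-b_i-e_i$ satisfies (6).*

*Proof.* We drop the index $i$. If $|\Delta|>|g|/8$, take $e=0$. Then $|q|\le6/5$, and each of $|q|$, $q^2$ and $|g\Delta|/a^2$ is at most $C\Delta^2/g^2$.

Otherwise, let

$$N=\frac{Y(\mathbf w+\mathbf z)-(g+\Delta)^2}{a^2},\qquad \Omega=\{|N|\le1/6\}.$$

Since $(g+\Delta)^2/a^2\le\frac{81}{64}\cdot\frac65<\frac53$, (3) gives $\mathbb EN=0$, $\mathbb EN^2\le C$ and $\Pr(\Omega^c)\le\tau^2$.

Put $\nu=\mathbb E[N\mathbf 1_\Omega]$ and $e=N\mathbf 1_\Omega-\nu$. Then $|e|\le1/3$, and $|\nu|=|\mathbb E[N\mathbf 1_{\Omega^c}]|\le C\tau$. On $\Omega$, the truncation in $\rho$ is inactive, so

$$q=(2g\Delta+\Delta^2)/a^2+\nu.$$

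On $\Omega^c$, both $q$ and $g\Delta/a^2$ are bounded by absolute constants. Taking expectations gives (6). ∎

## B Acceleration Under Relative Noise

The following lemma is a form of the results of [7, 8]. We include the proof for completeness.

**Lemma 2.** *Let $f$ be $\mu$-strongly convex and $\Lambda$-smooth for some inner product, with minimizer $\bar{\mathbf w}$. Put $\alpha=\frac12\sqrt{\mu/\Lambda}$, start with $\mathbf v=\mathbf w$, and iterate*

$$\mathbf y=\frac{\mathbf w+\alpha\mathbf v}{1+\alpha},\qquad \mathbf w^+=\mathbf y-\frac{\mathbf Z}{2\Lambda},\qquad \mathbf v^+=(1-\alpha)\mathbf v+\alpha\mathbf y-\frac\alpha\mu\mathbf Z.$$

*Suppose that, given the past, $\mathbb E\mathbf Z=\nabla f(\mathbf y)$ and $\mathbb E\|\mathbf Z\|^2\le2\|\nabla f(\mathbf y)\|^2$. Then $\Psi=f(\mathbf w)-f(\bar{\mathbf w})+\frac\mu2\|\mathbf v-\bar{\mathbf w}\|^2$ satisfies $\mathbb E\Psi^+\le(1-\alpha)\Psi$.*

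*Proof.* Write $\mathbf h=\nabla f(\mathbf y)$. Smoothness gives $\mathbb Ef(\mathbf w^+)\le f(\mathbf y)-\|\mathbf h\|^2/(4\Lambda)$. Expanding the square and using $\alpha(\mathbf v-\mathbf y)=\mathbf y-\mathbf w$ gives

$$\frac\mu2\mathbb E\|\mathbf v^+-\bar{\mathbf w}\|^2\le(1-\alpha)\Big[\frac\mu2\|\mathbf v-\bar{\mathbf w}\|^2+\langle\mathbf h,\mathbf w-\mathbf y\rangle\Big]+\alpha\Big[\frac\mu2\|\mathbf y-\bar{\mathbf w}\|^2+\langle\mathbf h,\bar{\mathbf w}-\mathbf y\rangle\Big]+\frac{\|\mathbf h\|^2}{4\Lambda}.$$

By convexity, $\langle\mathbf h,\mathbf w-\mathbf y\rangle\le f(\mathbf w)-f(\mathbf y)$. By strong convexity, the second bracket is at most $f(\bar{\mathbf w})-f(\mathbf y)$. Adding the two bounds proves the lemma. ∎

## C Gradients up to a Fixed Sign Vector

**Lemma 3.** *Assume (9) and (10). A call $\mathbf Z=\mathrm{Read}(\mathbf w,J)$ makes $O(\ell^2)$ queries. If $\|\mathbf w-\mathbf w_*\|\le Q^4$ and $\mathbf g=\nabla F(\mathbf w)$, then the following hold.*

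*(a) The output can be coupled with a vector $\tilde{\mathbf Z}$ such that $\Pr(\mathbf Z\ne\tilde{\mathbf Z})\le2Q^{-2}$ and*

$$\mathbb E\tilde{\mathbf Z}=(\mathbf s\circ\boldsymbol\beta\circ\mathbf g)_J,\qquad \mathbb E\|\tilde{\mathbf Z}-\mathbb E\tilde{\mathbf Z}\|^2\le\|\mathbf g_J\|^2/4.$$

*(b) With probability $1-Q^{-2}$, every $i\in J$ with $|g_i|\ge\|\mathbf g_J\|/Q$ satisfies $\operatorname{sign}Z_i=s_i\operatorname{sign}g_i$.*

*Proof.* The $\bar a_i$ lie within a factor $Q$ of one another, and the $\hat r_i$ within a factor $4Q^3$. There are therefore $O(\ell)$ distinct values of $u_i$, which gives the query bound.

The case $\mathbf g_J=0$ is trivial. Otherwise, by (3), with probability $1-Q^{-3}$ every $a_i$ lies in $[0.9|g_i|,\,1.1|g_i|]$. Condition on such an $\mathbf a$. Then

$$\bar a_i\le u_i\hat r_i\le2\bar a_i,\qquad u_i|r_i|\le4\bar a_i,\qquad \sum_{i\in J}\bar a_i^2\le2\|\mathbf g_J\|^2.$$

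Also $u_i\|\mathbf x\|\le5Q^2\|\mathbf g\|\le Q^7$, so all queries lie in the ball of (9). Hence

$$\nabla_iF(\mathbf w\pm u_i\mathbf x)=g_i\pm u_ir_i+e_i^\pm,\qquad |e_i^\pm|\le Q^{-5}u_i\|\mathbf x\|\le4Q^{-3}\bar a_i.$$

Both partial derivatives are at most $6\bar a_i$ in absolute value. Subtracting their squares and using (3) gives

$$|\mathbb EZ_i-s_i\beta_ig_i|\le CQ^{-3}\bar a_i,\qquad \operatorname{Var}Z_i\le C\bar a_i^2/n.$$

For (b), the tail bound in (3) gives $|Z_i-s_i\beta_ig_i|\le\bar a_i/10$ for all $i\in J$, with probability $1-Q^{-3}$. For the indices in question, $\bar a_i\le1.1|g_i|$. The error is then smaller than $\beta_i|g_i|$, so the sign is correct.

For (a), let $\mathbf b$ be the conditional bias of $\mathbf Z$, so that $\|\mathbf b\|\le CQ^{-3}\|\mathbf g_J\|$. Let $\chi$ be an independent Bernoulli variable of mean $Q^{-2}$, and set $\tilde{\mathbf Z}=\mathbf Z-Q^2\chi\mathbf b$. This vector has the required mean, and its variance is at most $C(n^{-1}+Q^{-4})\|\mathbf g_J\|^2\le\|\mathbf g_J\|^2/4$. For the excluded values of $\mathbf a$, set $\tilde{\mathbf Z}=(\mathbf s\circ\boldsymbol\beta\circ\mathbf g)_J$. ∎

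## D Minimization Over Coordinates With Known Signs

**Lemma 4.** *Assume (9) and (10), and suppose that $\mathbf s_J$ is correct, $\|\mathbf w\|\le Q\sqrt d$ and $\xi\le1$. Let $\bar{\mathbf w}$ minimize $F$ among the points that agree with $\mathbf w$ outside $J$. Then $\|\bar{\mathbf w}-\mathbf w_*\|\le Q^2$. If $\mathrm{Solve}(\mathbf w,J,\xi)$ runs $k$ steps, its output is within $\xi$ of $\bar{\mathbf w}$ with probability $1-CkQ^{-2}$.*

*Proof.* We have $F(\mathbf w)-F(\mathbf w_*)\le\kappa(Q\sqrt d+1)^2/2\le Q^3/2$. Since $F(\bar{\mathbf w})\le F(\mathbf w)$, strong convexity gives the first claim.

Give $\mathbb R^J$ the norm $\|\mathbf v\|_\beta^2=\sum_iv_i^2/\beta_i$. In this norm, the restricted objective is $\frac12$-strongly convex and $2\kappa$-smooth. Its gradient is $(\boldsymbol\beta\circ\mathbf g)_J$, whose squared norm is at least $\|\mathbf g_J\|^2/2$. By Lemma 3(a), $\mathbf s_J\circ\tilde{\mathbf Z}$ therefore satisfies the hypothesis of Lemma 2. The iteration itself does not refer to the norm, so $\boldsymbol\beta$ need not be known.

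Consider the ideal run that uses $\mathbf s_J\circ\tilde{\mathbf Z}$ within distance $Q^4$ of $\mathbf w_*$, and uses $(\boldsymbol\beta\circ\mathbf g)_J$ elsewhere. By Lemma 2, its potential is a nonnegative supermartingale with

$$\mathbb E\Psi_j\le Q^3e^{-j/(4\sqrt\kappa)}.$$

By the maximal inequality, $\sup_j\Psi_j\le Q^5$ with probability $1-Q^{-2}$. On this event, every point passed to Read is within $Q^4$ of $\mathbf w_*$. By Markov's inequality and the choice of $k$, the final iterate is within $\xi$ of $\bar{\mathbf w}$ with probability $1-Q^{-2}$.

While the ideal run stays in that ball, Lemma 3(a) couples it with the actual run, with failure probability at most $2Q^{-2}$ per step. A union bound completes the proof. ∎

## E Shrinking the Schur Complement

We use two bounds of Tropp [18] for independent symmetric random matrices $\mathbf X_j$ of dimension at most $d$.

- *Chernoff.* If $0\preceq\mathbf X_j\preceq b\mathbf I$ and $\|\sum_j\mathbb E\mathbf X_j\|\le\lambda$, then $\Pr(\|\sum_j\mathbf X_j\|\ge t)\le d(e\lambda/t)^{t/b}$ for $t\ge e\lambda$.
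- *Bernstein.* If $\mathbb E\mathbf X_j=0$, $\mathbf X_j\preceq b\mathbf I$ and $\|\sum_j\mathbb E\mathbf X_j^2\|\le v$, then $\Pr(\lambda_{\max}(\sum_j\mathbf X_j)\ge t)\le d\exp(-t^2/(2v+2bt/3))$.

**Lemma 5.** *Let $\mathbf I\preceq\mathbf A\preceq\kappa\mathbf I$, and draw the sets $S$ of one phase of Algorithm 2. With probability $1-Q^{-2}$, the following holds for every set $K$ containing all indices that are isolated, in the sense of (12), in at least one of these sets. The Schur complement of $\mathbf A_{KK}$ in $\mathbf A$ is empty or has norm at most $\|\mathbf A\|/4$.*

*Proof.* Let $\lambda=\|\mathbf A\|$, and let $\mathbf b_i$ be the columns of $\mathbf A^{1/2}$. Then $\|\mathbf b_i\|^2=A_{ii}$ and $\sum_i\mathbf b_i\mathbf b_i^T=\mathbf A$. Let $p_i$ be the largest power of two not exceeding $A_{ii}/(80\lambda)$. It is one of the densities used in each sweep.

Fix a sweep, and let $S_p$ be its set of density $p$. Say that $i$ is *caught* if it is isolated in $S_{p_i}$. Given $i\in S_{p_i}$, the sum in (12) has mean at most

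$$p_i(\mathbf A^2)_{ii}\le p_i\lambda A_{ii}\le A_{ii}^2/80.$$

By Markov's inequality, $i$ is caught with probability at least $p_i/2$. Define

$$\mathbf X=\sum_{i\text{ caught}}\frac{\mathbf b_i\mathbf b_i^T}{p_i},\qquad \bar{\mathbf X}=\sum_{i\,:\,i\in S_{p_i}}\frac{\mathbf b_i\mathbf b_i^T}{p_i}.$$

Then $\mathbf X\preceq\bar{\mathbf X}$, $\mathbb E\mathbf X\succeq\mathbf A/2$ and $\mathbb E\bar{\mathbf X}=\mathbf A$.

The summands of $\bar{\mathbf X}$ are independent and have norm at most $160\lambda$. For $t=C\lambda\ell$, the Chernoff bound gives $\Pr(\|\bar{\mathbf X}\|>t)\le Q^{-3}$. Let $\mathbf X'=\mathbf X\,\mathbf 1\{\|\bar{\mathbf X}\|\le t\}$. Since $\|\mathbf X\|\le160\lambda d$ always,

$$\frac12\mathbf A-\frac\lambda{16}\mathbf I\preceq\mathbb E\mathbf X'\preceq\lambda\mathbf I,\qquad \mathbb E[(\mathbf X')^2]\preceq t\lambda\mathbf I.$$

The $W=\lceil C\ell^2\rceil$ sweeps give independent copies $\mathbf X'_1,\dots,\mathbf X'_W$. Apply the Bernstein bound to the matrices $\mathbb E\mathbf X'-\mathbf X'_j$ with deviation $W\lambda/16$. Except with probability $d\,e^{-cW\lambda/t}\le Q^{-2}$,

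$$\frac1W\sum_{j=1}^W\mathbf X'_j\succeq\frac12\mathbf A-\frac\lambda8\mathbf I.$$

Let $\boldsymbol\Pi$ project onto the orthogonal complement of $\{\mathbf b_i:i\in K\}$. It annihilates every $\mathbf X'_j$, so $\|\boldsymbol\Pi\mathbf A\boldsymbol\Pi\|\le\lambda/4$. The Schur complement is the Gram matrix of the vectors $\boldsymbol\Pi\mathbf b_i$ with $i\notin K$. Its norm is therefore at most $\|\boldsymbol\Pi\mathbf A\boldsymbol\Pi\|\le\lambda/4$. ∎
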